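# Replica bounds without convexity for diluted non-Poissonian spin systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove replica symmetric and factorized one-step replica bounds for spin systems on random hypergraphs with prescribed degrees, with no convexity, positivity or symmetry assumption on the clauses. The spins take finitely many values, the interactions are bounded, the mean degree is finite, and the magnetization may be constrained. The usual single trial distribution is replaced by a convex family that satisfies an explicit inequality for one clause. It follows that the usual replica symmetric bound holds for all degree distributions and external fields exactly when its clause term is concave. Applied to the constrained ferromagnet, the theorem shows that with high probability the minimum bisection of a random regular graph on $N$ vertices is at least $0.112N$ in degree 3 and at least $0.258N$ in degree 4.

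## 1. Introduction

The cavity method predicts the free energy of a diluted spin system from a distribution of local fields [1]. Guerra's interpolation [2] turns such predictions into bounds. Franz and Leone [3] carried it over to Poissonian graphs. Franz, Leone and Toninelli [4] then obtained the replica symmetric (RS) bound for general degree distributions, for the $p$-spin and K-SAT models with clauses of even size.

Later work reached wider classes of clauses and any number of steps of replica symmetry breaking [5, 6], as well as exact variational formulas on regular graphs [7]. Recently the hierarchical bounds were shown to be sharp for the Poissonian even $p$-spin and K-SAT models [8, 9].

These upper bounds all need a hypothesis on the clauses that fixes the sign of the interpolation remainder in every Gibbs state. The hypothesis already fails for a ferromagnetic bond. For fully connected models, Mourrat [10] proved a bound without convexity, and non-convex free energies have since been identified [11].

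In this paper we remove the hypothesis from the theorem of [4]. Theorem 1 gives RS and factorized one-step bounds for arbitrary bounded clauses on a finite spin set. It reduces to the usual RS bound when the clause term is concave, and we show that concavity is also necessary for that bound to hold for all degrees and fields.

As a non-convex application we treat the minimum bisection of random $d$-regular graphs. Replica bounds are known for the maximum cut [12], and the bisection is understood as $d\to\infty$ [13]. For small $d$, the lower bounds that we know of come from the first moment method [14] and its refinements. In cut edges per vertex, the comparison is as follows.

| $d$ | earlier lower bound | this paper | one-step prediction [17] |
|---|---|---|---|
| 3 | 0.103295 [15] | 0.112 | 0.1138 |
| 4 | 0.22 [14], 0.2447 [16] | 0.258 | 0.2635 |

We also obtain a closed formula for every $d$.

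Several tools are borrowed. The exchange of a clause for fields on its own half-edges comes from [4]. Fields chosen along the interpolation appear in [18] and, in another form, in [10]. We perturb the model by a fine hierarchy of power means, as in [8], and apply the pinning lemma [19] at each level. This gives identities of Ghirlanda–Guerra type, related to those of [4]. Panchenko [20] has shown that identities of this kind force the Mézard–Parisi structure; we do not use that result. The step that replaces convexity is a comparison, by Minkowski's inequality, with a state that has a single level. That state reacts to external fields in the same way, and gains at least as much from a new clause.

Section 2 defines the models and states the results. Section 3 builds the interpolating models, and section 4 derives the bound from an estimate on one step. That estimate is proved in sections 5 and 6. Sections 7 and 8 contain the applications, and section 9 concludes.

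## 2. The models, the notations and the results

### 2.1 The models

Fix a finite set $\Sigma$ and $p\ge2$. The $N$ sites have degrees $k_1,\dots,k_N$. We assume that the empirical degree distribution tends to a law $(p_k)$, and that $N^{-1}\sum_i k_i\to\bar k=\sum_k kp_k\in(0,\infty)$. Put $\alpha=\bar k/p$.

Site $i$ has $k_i$ half-edges. The $H=\sum_i k_i$ half-edges are placed in positions $1,\dots,H$ in uniformly random order, and $i_j$ is the site at position $j$. With $M=\lfloor H/p\rfloor$, set
$$
Z=\sum_{\boldsymbol\sigma\in\Omega_N}\ \prod_{i=1}^N h_i(\sigma_i)\prod_{\mu=1}^M\psi_\mu(\sigma_{i_{p\mu-p+1}},\dots,\sigma_{i_{p\mu}}),\qquad P_N=\frac1N E\log Z .
$$
The pressure $P_N$ is $-\beta$ times the free energy per spin. The weights $h_i$ and the clauses $\psi_\mu$ are independent copies of random positive functions $h$ and $\psi$ whose logarithms are bounded by a constant. Permuting the arguments of each clause at random does not change the law of $Z$, so we take the law of $\psi$ to be permutation invariant.

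Constraints are described by a bounded set $\Lambda$ of functions $\lambda:\Sigma\to\mathbb R$:
$$
\Omega_N=\Big\{\boldsymbol\sigma\in\Sigma^N:\ \sum_i\lambda(\sigma_i)\ge0\text{ for all }\lambda\in\Lambda\Big\}.
$$
We consider only those $N$ for which $\Omega_N\neq\emptyset$. The unconstrained model has $\Lambda=\{0\}$.

### 2.2 Notations

Let $\Delta$ be the simplex of probability vectors on $\Sigma$. Clauses are extended multilinearly to $\Delta^p$. A *field* is a function $a:\Sigma\to(0,\infty)$, and $\langle a,x\rangle=\sum_\sigma a(\sigma)x(\sigma)$. For a positive random variable $X$ let
$$
\mathsf M_m(X)=\frac1m\log EX^m\quad(0<m<1),\qquad \mathsf M_0(X)=E\log X .
$$
Given a law $G$ on $\Delta$ and a law $Q$ on fields, take independent $x,x_j\sim G$ and $a,a_j\sim Q$. The clause, link and site terms are
$$
\mathcal E_m(G)=\mathsf M_m\big(\psi(x_1,\dots,x_p)\big),\qquad \mathcal L_m(Q,G)=\mathsf M_m\big(\langle a,x\rangle\big),
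$$
$$
\mathcal S_m(Q)=\inf_{\lambda\in\Lambda}\sum_kp_k\,\mathsf M_m\Big(\sum_\sigma e^{\lambda(\sigma)}h(\sigma)\prod_{j=1}^ka_j(\sigma)\Big).
$$
The value $m=0$ corresponds to the RS ansatz, and $m>0$ to the factorized one-step ansatz.

Let $Q_G$ be the law of the cavity field $\psi(\cdot,x_2,\dots,x_p)$. The usual RS functional is
$$
P_{RS}(G)=\mathcal S_0(Q_G)-\alpha(p-1)\mathcal E_0(G).
$$
In the unconstrained model, $G$ is an *RS solution* if it is the law of the normalization of $h\,a_1\cdots a_{k-1}$, where $a_j\sim Q_G$ and $k$ has law $kp_k/\bar k$.

### 2.3 The results

**Theorem 1.** *Let $0\le m<1$. Let $\mathcal K$ be a convex set of laws of fields whose logarithms are uniformly bounded. Suppose that*
$$
\mathcal E_m(G)\le p\sup_{Q\in\mathcal K}\mathcal L_m(Q,G)\qquad\text{for every law }G\text{ on }\Delta. \tag{1}
$$
*Then*
$$
\limsup_{N\to\infty}P_N\le\sup_{Q\in\mathcal K}\mathcal S_m(Q).
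$$

Condition (1) restricts the trial family and not the model. Section 7 gives a natural admissible family for every clause law.

**Corollary 2.** *For unconstrained models with a given clause law, the following are equivalent.*

1. *$\mathcal E_0$ is concave.*
2. *$\limsup P_N\le P_{RS}(G)$ for every $G$, every degree sequence as above and every law of $h$.*

**Corollary 3.** *Consider an unconstrained model with $\Sigma=\{\pm1\}$ and $h\equiv1$. Suppose that flipping any one argument preserves the law of $\psi$. Suppose also that $\varphi(z)=\sum_kp_kz^k$ is convex on $[-1,1]$, as it is for Poissonian or even degrees. Then $\limsup P_N\le P_{RS}(G)$ for every RS solution $G$.*

For a graph with an even number $N$ of vertices, let $\mathrm{bw}$ be the least number of edges between two complementary sets of size $N/2$. Put
$$
\Theta_d(y)=\frac{\int_0^y\cosh^{-d-1}(t/2)\,dt}{\int_0^\infty\cosh^{-d-1}(t/2)\,dt}.
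$$

**Theorem 4.** *Fix $d\ge3$ and $y>0$. With probability tending to one, a uniformly random $d$-regular graph satisfies*
$$
\frac{\mathrm{bw}}N\ge\frac d4-\frac1y\Big[\log\big(1+\Theta_d(y)\big)+\frac d2\log\cosh\frac y2\Big]-o(1). \tag{2}
$$
*It also satisfies $\mathrm{bw}\ge0.112N$ if $d=3$, and $\mathrm{bw}\ge0.258N$ if $d=4$.*

The first moment bound is (2) with $1$ in place of $\Theta_d(y)<1$.

## 3. Building the interpolating models

Assume for now that $0<m<1$. Let $B>0$ bound $|\log\psi|$, $|\log h|$ and the logarithms of the fields. Fix $\varepsilon>0$. The laws on $\Delta$ form a compact set, on which $\mathcal E_m$ and each $\mathcal L_m(Q,\cdot)$ are continuous. So there are $Q_1,\dots,Q_\Gamma\in\mathcal K$ with
$$
\mathcal E_m(G)\le p\max_\gamma\mathcal L_m(Q_\gamma,G)+\varepsilon\qquad\text{for all }G. \tag{3}
$$
Choose an integer $n\ge\log(4\Gamma)/(m\varepsilon)$ and put $q=pn$.

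### 3.1 Nested averages

For an integer $K\ge2$, take exponents
$$
m=m_0=m_1<m_2<\dots<m_K=m_{K+1}=1,
$$
with $m_1,\dots,m_K$ equally spaced. Let $\omega_0,\dots,\omega_{K+1}$ be independent, let $\mathcal G_l=\sigma(\omega_0,\dots,\omega_l)$, and let $\mathcal G_{-1}$ be trivial. The variable $\omega_0$ holds the order of the half-edges and all clauses, site weights and fields. The others take finitely many values, and $\omega_{K+1}$ includes a uniform $\boldsymbol\sigma\in\Omega_N$.

For a positive weight $W$ define
$$
W_{K+1}=W,\qquad W_{l-1}=E[W_l^{m_l}\mid\mathcal G_{l-1}]^{1/m_l},\qquad\Phi(W)=\log W_{-1}.
$$
The *tilted measure* $\mathbf P$ of $W$ has density $\prod_{l=0}^{K+1}(W_l/W_{l-1})^{m_l}$. We write $\mathbf E$ for its expectation.

If $f$ is a further positive factor, the ratios $f_{[l]}=(Wf)_l/W_l$ obey the same recursion with $\mathbf E$ in place of $E$. The tilted measure of $Wf$ has density $\prod_l(f_{[l]}/f_{[l-1]})^{m_l}$ with respect to $\mathbf P$. Summation by parts gives
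$$
\Big|\sum_{i\ge1} u_i(y_i-y_{i-1})\Big|\le2b\qquad\text{if }0\le u_1\le u_2\le\dots\le1\text{ and }|y_i|\le b. \tag{4}
$$
Hence this density lies in $[e^{-2b},e^{2b}]$ when $|\log f|\le b$, for every $K$.

### 3.2 Clauses, fields and probes

Cut the positions into consecutive blocks of length $q$. Let $\mathcal D$ be the set of functions $s:\{0,1\}\times\Sigma^q\to[e^{-qB},e^{qB}]$. Let $\mathcal N\subset\mathcal D$ be a finite net containing the constant $1$, and let $\kappa\in(0,1)$.

A *probe of level* $l\in\{1,\dots,K\}$ is a factor $s(\xi,\cdot)$ acting on the spins of $q$ positions. Its *switch* $s$ is uniform on $\mathcal N$ and is part of $\omega_l$. Its *coin* $\xi$ is Bernoulli with mean $\kappa$ and is part of $\omega_{l+1}$. All switches and coins are independent.

Given $J,L\ge1$, put $T=\lfloor H/q\rfloor-KJ-L$. For $0\le t\le T$, the weight $W^{(t)}$ is the product of $|\Omega_N|\prod_ih_i(\sigma_i)$ and the following factors:

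- $n$ clauses on each of the blocks $1,\dots,t$;
- on each block $b\in\{t+1,\dots,T\}$, one independent field of law $Q_{\gamma_b}$ per position;
- $J$ probes of each level, on the next $KJ$ blocks.

The last $L$ blocks are empty. The labels $\gamma_T,\dots,\gamma_1$ will be chosen in that order, and are not random.

Emptying block $t$ of $W^{(t)}$ gives a *cavity model* $W$. The positions in block $t$ and in the last $L$ blocks are called *free*. The weight $W$ does not depend on the order of the half-edges in the free positions. Under $\mathbf P$, that order is therefore uniform given everything else.

## 4. The replica bound

In a cavity model, denote the sites of block $t$ by $j_1,\dots,j_q$.

**Proposition 5.** *For every $\varepsilon'>0$ one can choose $K,\kappa,\mathcal N,J$, independently of $N$ and $L$, with the following property. Every cavity model has random laws $\eta(1),\dots,\eta(N)$ on $\Delta$, not depending on the order of the free half-edges, such that*
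$$
e^{m[\Phi(W\psi_1\cdots\psi_n)-\Phi(W)]}\le\mathbf E\prod_{\mu=1}^n\int\psi_\mu^m\,d\eta(j_{p\mu-p+1})\cdots d\eta(j_{p\mu})+\varepsilon', \tag{5}
$$
$$
e^{m[\Phi(Wa_1\cdots a_q)-\Phi(W)]}\ge\mathbf E\prod_{r=1}^q\int\langle a_r,x\rangle^m\,d\eta(j_r)-\varepsilon'. \tag{6}
$$
*Here $\psi_\mu$ and $a_r$ are arbitrary non-random clauses and fields on block $t$, with logarithms bounded by $B$.*

We first show how this implies the theorem.

*Proof of Theorem 1.* Let $G$ be the average of $\eta(i)$ over the sites of the $q(L+1)$ free half-edges, counted with multiplicity. Block $t$ is a sample of $q$ of these half-edges without replacement. This differs from a sample with replacement by at most $q/L$ in total variation.

Since $e^{m\Phi}$ is an expectation over $\omega_0$, we may average (5) over random clauses and (6) over fields of law $Q_\gamma$. By multilinearity, the main terms on the right become
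$$
\mathbf E\,e^{mn\mathcal E_m(G)}+O(1/L)\qquad\text{and}\qquad\mathbf E\,e^{mq\mathcal L_m(Q_\gamma,G)}+O(1/L).
$$
Both expectations are at least $e^{-qB}$. For small $\varepsilon'$ and large $L$, the errors thus cost at most a factor $2$ in each inequality. By (3),
$$
e^{mn\mathcal E_m(G)}\le e^{mn\varepsilon}\sum_{\gamma=1}^\Gamma e^{mq\mathcal L_m(Q_\gamma,G)}.
$$
Take expectations, and let $\gamma_t$ be the label of the largest term. Then
$$
\Phi(W^{(t)})\le\Phi(W^{(t-1)})+n\varepsilon+\frac{\log4\Gamma}m\le\Phi(W^{(t-1)})+2n\varepsilon .
$$
Summing over $t$ gives $\Phi(W^{(T)})\le\Phi(W^{(0)})+2\varepsilon M$.

Adding or removing a bounded number of bounded factors changes $\Phi$ by $O(1)$. Without probes, $\Phi$ is $\mathsf M_m$ of the partition function. Hence
$$
E\log Z\le\mathsf M_m(Z)\le\mathsf M_m(Z_0)+2\varepsilon M+O(1),
$$
where $Z_0$ has no clauses and has a field on every half-edge. The labels of these fields have fixed frequencies $w_\gamma$ and are arranged uniformly at random.

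Independent labels with law $(w_\gamma)$ have exactly these frequencies with probability at least $(H+1)^{-\Gamma}$. At a cost $O(\log N)$, we may therefore take the fields independent with law $Q=\sum_\gamma w_\gamma Q_\gamma\in\mathcal K$. For any $\lambda\in\Lambda$, bound the indicator of $\Omega_N$ by $\exp\sum_i\lambda(\sigma_i)$. The sum over configurations then factorizes over the sites. A site of degree $k$ contributes $O(1+k)$, so our assumption on the degrees gives
$$
N^{-1}\mathsf M_m(Z_0)\le\mathcal S_m(Q)+o(1)
$$
uniformly in $Q$. Letting $\varepsilon\to0$ proves the theorem for $m>0$.

Now suppose that (1) holds for $m=0$. The inequalities of Jensen, Hoeffding and McDiarmid give, for $m>0$,
$$
\mathcal L_m\ge\mathcal L_0,\qquad\mathcal E_m\le\mathcal E_0+\tfrac12mB^2,\qquad\mathcal S_m\le\mathcal S_0+\tfrac12m(1+\bar k)B^2 .
$$
So (1) holds at $m$ once all fields are multiplied by $e^{mB^2}$. Apply the case already proved and let $m\to0$. ∎

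## 5. Consequences of a pinning property

Fix a cavity model. For an integer $0\le r<J$, chosen below, let $\mathcal F_l$ be generated by $\mathcal G_{l-1}$ and the first $r$ switches of level $l$. Put $\mathcal F_{K+1}=\mathcal G_{K+1}$. Thus $\mathcal F_l\subset\mathcal G_l\subset\mathcal F_{l+1}$.

At level $l$ we write
$$
\mathbf E_l=\mathbf E[\,\cdot\mid\mathcal F_l],\qquad\bar g=\mathbf E[g\mid\mathcal G_l],\qquad\theta_l=m_l/m_{l+1}.
$$
For a positive function $f$ of the spins, put $A_l(f)=\mathbf E_lf_{[l]}^{m_l}$. The recursion of section 3.1 becomes
$$
A_{K+1}(f)=f,\qquad A_l(f)=\Pi_l\big(A_{l+1}(f)\big),\qquad\text{where }\Pi_l(g)=\mathbf E_l\,\bar g^{\,\theta_l}. \tag{7}
$$

With $m,B,q,K$ fixed, $X\approx Y$ means that $\mathbf E|X-Y|$ can be made arbitrarily small by taking $\kappa$ small, then $\mathcal N$ fine, then $J$ large. The estimate is uniform in $N$, $L$, the cavity model and the test functions.

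**Lemma 6.** *One can choose $r$ so that the following holds for $1\le l\le K$. Let $f,f'$ depend on the spins at two disjoint sets of positions of block $t$, with $|\log f|,|\log f'|\le qB$. Put $g=A_{l+1}(f)$ and $g'=A_{l+1}(f')$. Then*
$$
A_l(ff')\approx A_l(f)A_l(f'), \tag{8}
$$
$$
\mathbf E_l\big[(g-\mathbf E_lg)\,g'\big]\approx(1-\theta_l)\,\mathbf E_l\big[(\bar g-\mathbf E_lg)\,g'\big]. \tag{9}
$$

*Proof.* Complete the two sets to disjoint $q$-tuples of free positions. Put two extra probes of level $l$ on them, with switches $s,s'$, and let $\mathbf P^+$ be the new tilted measure. By section 3.1, the conditional law of $(s,s')$ given $\mathcal F_l$ under $\mathbf P^+$ is proportional to
$$
\Xi(s,s')=\Pi_l\Big(E_{\xi,\xi'}A_{l+1}\big(s(\xi,\cdot)\,s'(\xi',\cdot)\big)\Big).
$$
Note that $\Xi(1,1)=1$ and $|\log\Xi|\le2qB$.

Permute the $J+2$ probes of level $l$, together with their half-edges, switches and coins. This preserves $\mathbf P^+$ and the $\sigma$-field $\mathcal G_{l-1}$. So the conditional entropy of one switch, given $\mathcal G_{l-1}$ and $r$ others, is a number $e_r\in[0,\log|\mathcal N|]$ that does not depend on which switches are used. The conditional mutual information of $s$ and $s'$ given $\mathcal F_l$ equals $e_r-e_{r+1}$.

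These differences telescope. Hence some $r<J$ makes the information at most $K\log|\mathcal N|/J$ at all $K$ levels. By symmetry, the same $r$ works for all choices of free positions.

By Pinsker's inequality, the conditional law of $(s,s')$ is close in $\mathbf P^+$-mean to a product law, whose $2\times2$ minors vanish. By (4), $\mathbf P\le e^{4qB}\mathbf P^+$ on $\mathcal F_l$. Therefore, for any $\delta>0$ and all large $J$,
$$
\mathbf E\,\big|\Xi(s,s')-\Xi(s,1)\,\Xi(1,s')\big|\le\delta \tag{10}
$$
for all $s,s'\in\mathcal N$. The function $\log\Xi$ is 1-Lipschitz in each of $\log s$ and $\log s'$ for the supremum norm. Taking $\mathcal N$ fine and then $J$ large, we obtain (10) for all $s,s'\in\mathcal D$.

The choice $s=f$, $s'=f'$ gives (8). Next choose $s(\xi,\cdot)=f^\xi$ and $s'(\xi',\cdot)=f'^{\,\xi'}$, and put $g''=A_{l+1}(ff')$. The argument of $\Pi_l$ has $\mathcal G_l$-conditional mean
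$$
\big(1+\kappa(\bar g-1)\big)\big(1+\kappa(\bar g'-1)\big)+\kappa^2(\bar g''-\bar g\bar g').
$$
Expanding in $\kappa$, the difference in (10) equals
$$
\theta_l\kappa^2\Big[\mathbf E_lg''-\mathbf E_lg\,\mathbf E_lg'-(1-\theta_l)\big(\mathbf E_l[\bar g\bar g']-\mathbf E_lg\,\mathbf E_lg'\big)\Big]+O(\kappa^3).
$$
With $\delta=\kappa^3$, the bracket is $O(\kappa)$ in mean. By (8) at level $l+1$ we have $g''\approx gg'$, with equality if $l=K$. Since $\mathbf E_l[\bar g\bar g']=\mathbf E_l[\bar gg']$, this proves (9). ∎

## 6. The remainder

The first assertion of the next lemma is the classical scaling property behind Ruelle's cascades [21]. The second gives the remainder its sign.

**Lemma 7.** *Let $0<u<v\le1$, or $u=v=1$. There is a measurable map $\mathsf S$ of laws on $\Delta$ such that, for every field $a$,*
$$
\|\langle a,\cdot\rangle\|_{L^u(\mathsf S\nu)}=\|\langle a,\cdot\rangle\|_{L^v(\nu)}. \tag{11}
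$$
*Moreover, every positive clause satisfies*
$$
\|\psi\|_{L^v(\nu^1\otimes\dots\otimes\nu^p)}\le\|\psi\|_{L^u(\mathsf S\nu^1\otimes\dots\otimes\mathsf S\nu^p)}. \tag{12}
$$

*Proof.* If $v=1$, let $\mathsf S\nu$ be the point mass at the mean of $\nu$. Otherwise let $(\zeta_i)$ be a Poisson process of intensity $vz^{-v-1}dz$ on $(0,\infty)$, and let $x_i\sim\nu$ be independent. The sum $\zeta=\sum_i\zeta_i$ is $v$-stable, so $E\zeta^u<\infty$. By the mapping theorem, $\sum_i\zeta_i\langle a,x_i\rangle$ has the law of $\zeta\,\|\langle a,\cdot\rangle\|_{L^v(\nu)}$. Let $\mathsf S\nu$ be the law of $\zeta^{-1}\sum_i\zeta_ix_i$ under the density $\zeta^u/E\zeta^u$. This gives (11).

The clause is linear in $x_1$, so (11) replaces its $L^v(\nu^1)$ norm in $x_1$ by its $L^u(\mathsf S\nu^1)$ norm. Since $u\le v$, Minkowski's integral inequality shows that moving this norm outside the remaining $L^v$ norms can only increase the result. Repeat with $x_2,\dots,x_p$. ∎

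Let $\mathsf S_l$ be this map for $(u,v)=(m_l,m_{l+1})$, and identify spins with the vertices of $\Delta$. For each site $i$ define
$$
\eta_{K+1}(i)=\delta_{\sigma_i},\qquad\eta_l(i)=\mathbf E_l\,\mathsf S_l\big(\mathbf E[\eta_{l+1}(i)\mid\mathcal G_l]\big),\qquad\eta(i)=\eta_1(i).
$$
These laws do not depend on the order of the free half-edges. By (7), (11) and downward induction,
$$
\int\langle a,x\rangle^{m_l}\,d\eta_l(i)=A_l\big(a(\sigma_i)\big). \tag{13}
$$

*Proof of Proposition 5.* Since $m_0=m_1=m$, we have $e^{m[\Phi(Wf)-\Phi(W)]}=\mathbf EA_1(f)$. So (6) follows from (8) and (13).

For (5), consider one clause $\psi$ on $p$ positions of block $t$. Let $\eta_l^1,\dots,\eta_l^p$ be the laws attached to its sites. Write
$$
[\nu^1,\dots,\nu^p]_v=\int\psi^v\,d\nu^1\cdots d\nu^p,\qquad V_l=\frac1{m_l}\log[\eta_l^1,\dots,\eta_l^p]_{m_l},\qquad\tau_l(f)=\frac1{m_l}\log A_l(f).
$$
By (8), it suffices to make the remainder
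$$
\mathbf E\big(\tau_1(\psi)-V_1\big)_+ \tag{14}
$$
small uniformly in $\psi$. Both terms are 1-Lipschitz in $\log\psi$. By passing to a finite net, it is enough to treat one fixed $\psi$, with $K$ large and the probes chosen afterwards.

Put $\mathcal R_lY=m_l^{-1}\log\Pi_l(e^{m_{l+1}Y})$. Then $\tau_1(\psi)=\mathcal R_1\cdots\mathcal R_KV_{K+1}$. Let $\mathcal A$ be the set of fields with $|\log a|\le B$. Write $a^j$ for the field $a$ acting on the $j$-th spin of the clause, and set
$$
d_l=\sum_{j=1}^p\mathbf E_l\sup_{a\in\mathcal A}\big|\tau_{l+1}(a^j)-\tau_l(a^j)\big|.
$$
Constants $C$ below depend only on $m,B,p$. We claim that
$$
\mathcal R_lV_{l+1}\le V_l+C(1-\theta_l)\,d_l+\epsilon_l,\qquad 0\le\epsilon_l\approx0. \tag{15}
$$
Write $u=m_l$, $v=m_{l+1}$, $\nu^j=\eta_{l+1}^j$ and $\hat\nu^j=\mathbf E_l\nu^j$.

*Step 1: decoupling the sites.* Jensen's inequality gives $\mathcal R_lV_{l+1}\le v^{-1}\log\mathbf E_l[\nu^1,\dots,\nu^p]_v$. Moreover,
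$$
\begin{aligned}
\mathbf E_l[\nu^1,\dots,\nu^p]_v-[\hat\nu^1,\dots,\hat\nu^p]_v
&=\sum_j\mathbf E_l[\hat\nu^1,\dots,\hat\nu^{j-1},\nu^j-\hat\nu^j,\nu^{j+1},\dots,\nu^p]_v\\
&\approx(1-\theta_l)\sum_j\mathbf E_l[\hat\nu^1,\dots,\hat\nu^{j-1},\bar\nu^j-\hat\nu^j,\nu^{j+1},\dots,\nu^p]_v .
\end{aligned} \tag{16}
$$
To justify the second line, first replace $\psi^v$ by a product $\prod_j\langle a_j,x_j\rangle^v$ with $a_j\in\mathcal A$. The assertion is then (9), combined with (13) and with (8) at level $l+1$.

It remains to see that $\psi^v$ is a uniform limit of linear combinations of such products. If $v=1$, this follows from multilinearity. If $v<1$, the derivatives of $\langle a,x\rangle^v$ in $a$ at $a\equiv1$ are nonzero multiples of all the monomials in $x$. So the closed span contains every continuous function on $\Delta^p$. This proves (16).

With its other arguments fixed, $\psi$ has the form $\langle a,x_j\rangle$ with $a\in\mathcal A$. By (13),
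$$
\int\langle a,x\rangle^v\,d(\bar\nu^j-\hat\nu^j)=\bar X-\mathbf E_lX,\qquad X=e^{v\tau_{l+1}(a^j)}-e^{v\tau_l(a^j)}.
$$
So the last sum in (16) is at most $Cd_l$ in absolute value. Together with (12), this gives
$$
\mathcal R_lV_{l+1}\le\frac1u\log[\mathsf S_l\hat\nu^1,\dots,\mathsf S_l\hat\nu^p]_u+C(1-\theta_l)d_l+\epsilon_l. \tag{17}
$$

*Step 2: comparing $\mathsf S_l\hat\nu^j$ with $\eta_l^j$.* For $a\in\mathcal A$ let
$$
Y=v^{-1}\log\mathbf E\big[e^{v(\tau_{l+1}(a^j)-\tau_l(a^j))}\,\big|\,\mathcal G_l\big].
$$
Then $|Y|\le2B$ and $\mathbf E_l|Y|\le Cd_l$. By (7), $\mathbf E_le^{uY}=1$. Hence
$$
\int\langle a,x\rangle^v\,d\hat\nu^j=e^{v\tau_l(a^j)}\,\mathbf E_le^{vY}\le e^{v\tau_l(a^j)}\big(1+C(v-u)d_l\big).
$$
By (11) and (13), for every $a\in\mathcal A$,
$$
\int\langle a,x\rangle^u\,d\,\mathsf S_l\hat\nu^j\le\big(1+C(1-\theta_l)d_l\big)\int\langle a,x\rangle^u\,d\eta_l^j .
$$
Applying this in (17) to one variable at a time proves (15).

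*Step 3: summing over the levels.* The operator $\mathcal R_1\cdots\mathcal R_{l-1}$ is the logarithm of a chain of conditional power means with nondecreasing exponents. Its derivative at a function with values in $[-B,B]$ is a conditional expectation with a positive density. By (4), that density is at most $e^{2B}$. Telescoping and using (15), we bound (14) by
$$
e^{2B}\sum_{l=1}^K\mathbf E(\mathcal R_lV_{l+1}-V_l)_+\le\frac C{K-1}\sum_{l=1}^K\mathbf Ed_l+C\sum_{l=1}^K\mathbf E\epsilon_l. \tag{18}
$$

For fixed $a$, Jensen's inequality shows that $B-\tau_l(a^j)$ is a submartingale with values in $[0,2B]$. The mean square of each increment is then at most the increment of the second moment. So
$$
\sum_l\mathbf E\big(\tau_{l+1}(a^j)-\tau_l(a^j)\big)^2\le4B^2 .
$$
Each $\tau_l$ is 1-Lipschitz in $\log a$. A $\delta$-net of $\mathcal A$ with $n_\delta$ points therefore gives
$$
\sum_l\mathbf Ed_l\le p\big(2\delta K+2Bn_\delta\sqrt K\big).
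$$
Thus the first term on the right of (18) tends to zero as $K\to\infty$, whatever the probes are. Once $K$ is fixed, the choice of $\kappa,\mathcal N,J$ makes the second term small, along with the errors from (8). ∎

## 7. The usual RS functional

By multilinearity and permutation invariance, the derivative of $\mathcal E_0$ at $G''$ in the direction $G'-G$ is
$$
p\big[\mathcal L_0(Q_{G''},G')-\mathcal L_0(Q_{G''},G)\big]. \tag{19}
$$
Also $\mathcal L_0(Q_G,G)=\mathcal E_0(G)$.

*Proof of Corollary 2.* Let $c=\sup_{G'}[\mathcal E_0(G')-p\mathcal L_0(Q_G,G')]$. The single law $Q_G$, with its fields multiplied by $e^{c/p}$, satisfies (1). So for every model
$$
\limsup P_N\le\mathcal S_0(Q_G)+\alpha c. \tag{20}
$$
If $\mathcal E_0$ is concave, (19) shows that the supremum is attained at $G'=G$. The right side of (20) is then $P_{RS}(G)$.

Conversely, let all degrees be $1$, and let $h$ have a law $G'$ with compact support in the interior of $\Delta$. Then $P_N\to\mathcal E_0(G')/p$ and $\mathcal S_0(Q_G)=\mathcal L_0(Q_G,G')$. The RS bound reads
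$$
\mathcal E_0(G')\le p\mathcal L_0(Q_G,G')-(p-1)\mathcal E_0(G).
$$
This extends to all $G'$ by continuity, and is an equality for $G=G'$. So $\mathcal E_0$ is an infimum of affine functions. ∎

For the $p$-spin and K-SAT clauses of [4], expanding the logarithm writes $-\mathcal E_0$ as a constant plus a positive combination of $p$-th powers of nonnegative linear functions of $G$. So $\mathcal E_0$ is concave. Truncating the clauses changes both sides of (20) by at most a constant times $E\max|\log\psi-\log\psi_{\rm trunc}|$. Hence (20) also holds for integrable interactions, and it contains the RS bound of [4].

*Proof of Corollary 3.* Given $G$, multiply the fields of each law $Q_{G''}$ by a constant, so that the resulting law $Q$ has $p\mathcal L_0(Q,G)=\mathcal E_0(G)$. Let $\mathcal K_G$ be the convex hull of these laws. By (19) and the mean value theorem, each $G'$ has some $Q\in\mathcal K_G$ with $\mathcal E_0(G')=p\mathcal L_0(Q,G')$. So $\mathcal K_G$ satisfies (1), for any clause law.

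Let $Q^*$ be the rescaled $Q_G$, so that $\mathcal S_0(Q^*)=P_{RS}(G)$. If $G$ is an RS solution, the derivative of $\mathcal S_0$ at $Q^*$ towards any $Q\in\mathcal K_G$ is $\bar k[\mathcal L_0(Q,G)-\mathcal L_0(Q^*,G)]=0$.

Write $a(\sigma)=e^{c+u\sigma}$. Under every $Q\in\mathcal K_G$, the law of $u$ is symmetric. The identity $\log\cosh x=\int_0^\infty\frac{1-\cos tx}{t\sinh(\pi t/2)}dt$ gives
$$
\mathcal S_0(Q)=\log2+\bar k\,Ec+\int_0^\infty\frac{1-\varphi(E\cos tu)}{t\sinh(\pi t/2)}\,dt .
$$
This is concave in $Q$. So $Q^*$ maximizes $\mathcal S_0$ on $\mathcal K_G$, and Theorem 1 applies. ∎

## 8. The minimum bisection

### 8.1 The zero temperature bound

We use the three-valued fields of the zero temperature cavity method [1]. Fix $y>0$ and put $w=1-e^{-y}$. For $R=(R_+,R_-,R_0)\in[0,\infty)^3$ let
$$
F(R)=\min_{|\lambda|\le d}\ \sum_{n_++n_-+n_0=d}\frac{d!}{n_+!\,n_-!\,n_0!}R_+^{n_+}R_-^{n_-}R_0^{n_0}\,e^{-y\min(n_-+\lambda,\ n_+-\lambda)} .
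$$

**Lemma 8.** *Let $\mathcal C\subset[0,\infty)^3\setminus\{0\}$ be compact and convex. Suppose that whenever $b_\pm\ge0$ and $b_++b_-\le1$, some $R\in\mathcal C$ satisfies*
$$
R_+(1-wb_-)+R_-(1-wb_+)+R_0\ge\sqrt{1-2wb_+b_-}. \tag{21}
$$
*Then $\mathrm{bw}/N\ge-y^{-1}\log\max_{\mathcal C}F-o(1)$ with probability tending to one.*

*Proof.* Take $\Sigma=\{\pm1\}$, $h\equiv1$, $\psi(\sigma,\sigma')=e^{-\beta\mathbf 1\{\sigma\ne\sigma'\}}$ and $m=y/\beta<1$. Let $\Lambda$ consist of the functions $\sigma\mapsto-\beta\lambda\sigma$ with $|\lambda|\le d$. Then $\Omega_N$ is the set of bisections, and $Z\ge e^{-\beta\,\mathrm{bw}}$.

For $x\in\Delta$ put $\chi(\sigma)=(x(\sigma)/\max x)^m$ and $\phi_\pm(x)=\min\{1,(1-\chi(\mp1))/w\}$. At most one of $\phi_+(x)$ and $\phi_-(x)$ is nonzero. Bound the sum defining $\psi(x,x')$ by four times its largest term, and use $\min(s,s')\ge ss'$ on $[0,1]$. This gives
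$$
\psi(x,x')^m\le4^m\big(1-w\phi_+(x)\phi_-(x')-w\phi_-(x)\phi_+(x')\big).
$$
The fields $a_\pm=\psi(\cdot,\pm1)$ satisfy $\langle a_\pm,x\rangle^m\ge2^{-m}(1-w\phi_\mp(x))$. Put $a_0\equiv1$.

For $R\in\mathcal C$ with coordinate sum $r$, let $Q_R$ give probability $R_j/r$ to the field $4r^{1/m}a_j$, for $j\in\{+,-,0\}$. Given $G$, set $b_\pm=\int\phi_\pm\,dG$. Then $e^{m\mathcal E_m(G)}\le4^m(1-2wb_+b_-)$, while $e^{m\mathcal L_m(Q_R,G)}$ is at least $2^m$ times the left side of (21). So the convex hull of the laws $Q_R$ satisfies (1).

A mixture $Q$ of these laws has $e^{m\mathcal S_m(Q)}\le(2\cdot4^d)^mF(R)$, where $R\in\mathcal C$ is the corresponding mixture of vectors. Apply Theorem 1 and let $\beta\to\infty$ with $y$ fixed. This gives the stated bound for $E\,\mathrm{bw}/N$.

Exchanging two half-edges changes $\mathrm{bw}$ by at most $2$, so $\mathrm{bw}/N$ concentrates by Azuma's inequality. The graph is simple with probability bounded away from zero, and is uniform given that event [22]. ∎

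### 8.2 Arbitrary degree

Take $\mathcal C=\{r(A,1-A,0):0\le A\le1\}$ with $r=(1-w/2)^{-1/2}$. If $b=\min(b_+,b_-)$, then
$$
(1-wb)^2-(1-w/2)(1-2wb^2)=\tfrac w2(1-2b)^2\ge0 .
$$
So an endpoint of $\mathcal C$ satisfies (21).

Let $X$ be binomial with parameters $d,A$. Then $F\le r^de^{-yd/2}Ee^{y|X-c|}$ for each $c\in[0,d]$. Put $M_\pm=Ee^{\pm yX}$, and let $P_\pm$ be the law of $X$ tilted by $e^{\pm yX}$. Choosing $e^{2yc}=M_+/M_-$ gives
$$
Ee^{y|X-c|}=\sqrt{M_+M_-}\,\big(1+\|P_+-P_-\|_{TV}\big),\qquad\sqrt{M_+M_-}\le\cosh^d(y/2).
$$
Since $r^{-2}=e^{-y/2}\cosh(y/2)$, formula (2) follows once we show that $\|P_+-P_-\|_{TV}\le\Theta_d(y)$.

We may assume $0<A<1$. The laws $P_\pm$ are binomial, and their log-odds differ by $2y$. Their distance is $P_+(X>k)-P_-(X>k)$ for some $0\le k<d$. As a function of the log-odds $t$, the probability of $\{X>k\}$ is a distribution function with density
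$$
e^{-U(t)}\propto e^{(k+1)t}(1+e^t)^{-d-1},\qquad U''(t)=\tfrac{d+1}4\cosh^{-2}(t/2).
$$
So the distance is the mass of an interval of length $2y$ under this density.

Let $[t_1,t_2]$ be the sublevel interval of $U$ of length $2s$, and let $u(s)=U(t_1)=U(t_2)$. This interval has the largest mass among intervals of its length, namely $2\int_0^se^{-u}$. The derivative $u'(s)$ is the harmonic mean of $U'(t_2)$ and $-U'(t_1)$. Hence
$$
u'(s)\le\frac12\int_{t_1}^{t_2}U''\le\frac12\int_{-s}^sU''=\frac{d+1}2\tanh\frac s2 .
$$
Thus $e^{-u(s)}\cosh^{d+1}(s/2)$ is nondecreasing. It follows that the probability density $2e^{-u}$ gives $[0,y]$ mass at most $\Theta_d(y)$. This proves (2).

### 8.3 Degrees three and four

Take $y=\log3$, so that $w=2/3$. Fix $S\in(0,1/2]$, put $E_0=1-2wS^2$, and consider vectors
$$
R=r\,(S+z,\ S-z,\ 1-2S),\qquad|z|\le S .
$$
Write $b_\pm=s\pm\delta$, $\ell=1-2wSs$ and $z_*=\delta E_0/\ell$. The left side of (21) is $r(\ell/E_0)(E_0+2wzz_*)$. Since $\ell^2-E_0(1-2ws^2)=2w(S-s)^2\ge0$, the right side is at most $(\ell/E_0)\sqrt{E_0+2wz_*^2}$. So it suffices that, for each $|z_*|\le E_0/(2-2wS)$, some point of $\mathcal C$ has
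$$
r(E_0+2wzz_*)\ge\sqrt{E_0+2wz_*^2}. \tag{22}
$$

By symmetry we bound $F$ only for $z\ge0$. At $r=1$ and $\lambda=0$, split the sum defining $F$ into the part $F_>$ with $n_+>n_-$ and the rest $F_\le$. With $t=y\lambda$,
$$
F(R)\le r^d\big[(F_>+F_\le)\cosh t-(F_>-F_\le)\sinh t\big]. \tag{23}
$$
This is valid for $0\le\lambda\le1/2$, that is, for $0\le\tanh t\le1/2$. If $d=4$ and $S=1/2$, then $n_+-n_-$ is even, and it is valid for $0\le\tanh t\le4/5$.

**Degree three.** Take $S=2/5$, and put $v=10z$ and $v_*=10z_*$. Let $\mathcal C$ be defined by $r\ge1$, $|v|\le4$ and
$$
r(59+vv')\le\sqrt{75(59+v'^2)}\qquad\text{for all }|v'|\le\tfrac32. \tag{24}
$$
These conditions are linear in $(r,rv)$, so $\mathcal C$ is convex. Condition (22) reads $r(59+vv_*)\ge\sqrt{75(59+v_*^2)}$, with $|v_*|\le5.4$.

If $|v_*|\le4$, take $v=v_*$ and $r^2=75/(59+v^2)$. This point lies in $\mathcal C$ by the Cauchy–Schwarz inequality. If $4<v_*\le5.4$, take $v=4$ and $r=1.02$, and use
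$$
75(59+x^2)=(59+4x)^2+59(x-4)^2 .
$$
Then (22) holds because $59\cdot1.4^2<0.0404\cdot75^2$, and (24) holds because $59\cdot2.5^2>0.0404\cdot65^2$. Negative $v_*$ is symmetric.

Direct expansion gives $125(F_>+F_\le)=77+3v^2$ and $125(F_>-F_\le)=31v-9+v^2/2$. By (23),
$$
F\le\frac{r^3X}{125},\qquad X=(77+3v^2)\cosh t-(31v-9)\sinh t .
$$
We show that $F^2\le0.7818$. For $v\le3/2$, condition (24) gives $r^2\le75/(59+v^2)$, so $F^2\le27X^2/(59+v^2)^3$. In this range it is therefore enough that
$$
X^2\le5946.8+302v^2+5v^4. \tag{25}
$$

- For $0\le v\le9/31$, take $t=0$. Then (25) says $160v^2+4v^4\le17.8$, which is true.
- For $9/31\le v\le3/2$, take $\tanh t=(31v-9)/(77+3v^2)<1/2$. Then $X^2=5848+558v-499v^2+9v^4$. The slack in (25) is at least $98.8-558v+792v^2$, which has negative discriminant.
- For $3/2\le v\le4$, take $\tanh t=1/2$. Then $\sqrt3X=163-31v+6v^2\le135$. Condition (24) with $v'=3/2$ gives $r^3<1.4$. So $F<0.874$.

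Finally, $-\log(0.7818)/(2\log3)>0.112$.

**Degree four.** Take $S=1/2$ and $v=2z$. Let $\mathcal C$ be the convex set defined by $r\ge1$, $|v|\le1$ and $r^2(2+v^2)\le3$. Here $|z_*|\le1/2$, and (22) holds at $z=z_*$, $r^2=3/(2+v^2)$.

Now $24(F_>+F_\le)=8+16v^2$ and $24(F_>-F_\le)=20v-1+2v^2+4v^3-v^4\ge20v-1$. Also $r^4\le9/(4+4v^2)$. So
$$
F\le\frac{3X}{32(1+v^2)},\qquad X=(8+16v^2)\cosh t-(20v-1)\sinh t .
$$
We show that $X\le8.032(1+v^2)$, which gives $F\le0.753$.

- For $0\le v\le1/20$, the choice $t=0$ works.
- For $1/20\le v\le1/3$, take $\tanh t=(20v-1)/(8+16v^2)<4/5$. Since $8.032^2>64.5$,
$$
8.032^2(1+v^2)^2-X^2\ge1.5-40v+273v^2-192v^4 .
$$
For $v\le1/6$ this is at least $1.5-40v+267v^2>0$. For $v\ge1/6$ it is at least $v(251v-40)>0$.
- For $1/3\le v\le1$, take $\tanh t=4/5$. Then $3X-24(1+v^2)=20-80v+56v^2$. This is convex and negative at both endpoints.

Finally, $-\log(0.753)/\log3>0.258$. This completes the proof of Theorem 4. ∎

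## 9. Summary and conclusions

For bounded interactions on a finite spin set, RS and factorized one-step bounds need no sign condition on the clauses. After a perturbation of bounded size, the gain from a new clause is at most its gain in a one-level state with the same response to fields. It is then enough to verify inequality (1) on such states and to maximize the site term over the trial family.

We do not claim that these bounds are sharp, and we have not treated trials with more levels. The bisection bounds remain below the predictions of [17], by about $0.002$ in degree 3 and $0.006$ in degree 4. Theorem 1 also allows families of real-valued fields, which may narrow these gaps.
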